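# Doubly Exponential Worst-case Convergence Time of On-line BP Neural Networks with a Bounded Hidden Neuron

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shao, Wu and Yang showed that an on-line BP algorithm stops on linearly separable patterns if the output weights stay positive and one hidden weight vector stays bounded by $C$. For tanh networks with $p$ hidden neurons and patterns of fixed margin $\gamma$ in the unit ball, we show that the worst-case number $N^*$ of updates satisfies $\ln\ln N^*\sim\min\{C\sqrt{1-\gamma^2},\frac12p\ln p\}$. This holds, in particular, when $p$ is even, $C$ and $p$ are polynomially related, the learning rates are $p^{-4}$, and the initial weight vectors have norm at most $p^3$. The lower bound holds on an open set of initial weights, for cyclic and reshuffled orders.

**Key words:** on-line BP algorithms; finite convergence; lower bounds; linearly separable training patterns; anti-Hadamard matrices.

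**MSC(2020):** 68T07, 68Q25

## 1. Introduction

The perceptron convergence theorem comes with a count: from zero weights, patterns of margin $\gamma$ in the unit ball are learned in at most $\gamma^{-2}$ updates [2]. Gori and Maggini [3] proposed a counterpart for on-line BP with a hidden layer. Shao, Wu and Yang [1] pointed out an error in that argument. They then proved finite convergence, assuming that the output weights stay positive and that one hidden weight vector stays bounded by a constant $C$. Their proof is by contradiction and states no count.

Counts were later found for other networks. For leaky ReLU networks with fixed output weights, Brutzkus et al. [4] gave upper and lower bounds that are quadratic in $1/\gamma$ and independent of the width. A quadratic lower bound for a noisy ReLU algorithm is in [5]. In different settings, gradient descent can need time exponential in the dimension [6] or in the depth [7]. We know of no earlier count for the algorithm of [1].

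Our purpose is to find the best count that the hypotheses of [1] allow for tanh networks. It is doubly exponential, even when the margin is close to 1. Theorem 1 is an upper bound for every order of presentation. Theorem 2 shows that, for even widths and suitably small learning rates, its second exponent is asymptotically exact in both $C$ and the width. Theorem 3 gives a doubly exponential delay, again for small learning rates, when *all* hidden weight vectors are bounded by $C$. It also covers ordinary BP. The lower bounds start from saturated hidden neurons and use the ill-conditioned matrices of Alon and Vu [8], which extend a construction of Håstad [9].

Section 2 fixes the notation. Section 3 proves the upper bound and Section 4 the lower bounds. One lemma is proved in the Appendix.

## 2. Preliminaries

Let $f=\tanh$. Fix a tolerance $\varepsilon\in(0,1)$ and a margin $\gamma\in(0,1)$, and put
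$$M=f^{-1}(1-\varepsilon),\qquad \kappa=\sqrt{1-\gamma^2}.$$
Constants in $O(\cdot)$, and the meaning of "large", depend only on $\varepsilon$ and $\gamma$. We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors and $\mathbf 1$ for the all-ones vector.

Since $f$ is odd, a pattern $\xi$ with target $-1$ acts exactly like $-\xi$ with target $1$. As in [1], we therefore take all targets to be $1$.

**Definition 1** *A finite training set in $R^m$ has margin $\gamma$ if there is a unit vector $A$ such that $\|U\|\le1$ and $A^TU\ge\gamma$ for every pattern $U$.*

All training sets below have margin $\gamma$. The order of presentation $U^0,U^1,\dots$ contains every pattern infinitely often. It is *epochwise* if it is a concatenation of permutations of the training set, called epochs. Cyclic orders and random reshuffling are epochwise.

The network has hidden weights $W_1,\dots,W_p\in R^m$ and output weights $V=(v_1,\dots,v_p)^T$. At step $k$, let
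$$a_i^k=(W_i^k)^TU^k,\qquad H^k=(f(a_1^k),\dots,f(a_p^k))^T,\qquad a_0^k=(V^k)^TH^k.$$
The output is $f(a_0^k)$. The step is an *update* if $1-f(a_0^k)\ge\varepsilon$, that is, if $a_0^k\le M$. Put $g_k=(1-f(a_0^k))f'(a_0^k)$ at updates and $g_k=0$ otherwise. With learning rates $\mu,\eta\in(0,1]$, the algorithm of [1] is
$$V^{k+1}=V^k+\eta g_kH^k,\tag{1}$$
$$W_i^{k+1}=W_i^k+\mu g_kf'(a_i^k)U^k.\tag{2}$$
Ordinary BP replaces (2) by
$$W_i^{k+1}=W_i^k+\mu v_i^kg_kf'(a_i^k)U^k.\tag{2'}$$
Let $N$ be the total number of updates. We use three elementary facts.

**Property 1** $e^{-2|x|}\le f'(x)\le\min\{1,4e^{-2|x|}\}$ and $1-|f(x)|\le f'(x)$.

**Property 2** If $C\ge1$, then $xf'(x)\le Cf'(x)+Cf'(C)$, because $xf'(x)$ decreases on $[1,\infty)$.

**Property 3** At an update, $\varepsilon e^{-2|a_0^k|}\le g_k\le\min\{2,8e^{-2|a_0^k|}\}$.

The two hypotheses of [1], numbered (III) and (IV) there, are:

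**(A1)** $v_i^k>0$ for all $i$ and $k$.

**(A2)** There is an index $i_0$ with $\|W_{i_0}^k\|\le C$ for all $k$.

We take $C\ge1$, and let $D\ge1$ be an upper bound for $\|V^0\|$ and all $\|W_i^0\|$.

## 3. Upper bound for the on-line BP

This section concerns (1) and (2). Fix a number of steps $K$ and put
$$S=\sum_{k<K}g_k,\qquad S_i=\sum_{k<K}g_kf'(a_i^k),\qquad R=\max_{k\le K}\|V^k\|.$$
Following [1], we track $A^TW_i$ and $\|V\|^2$. By (1) and (2),
$$A^TW_i^{k+1}\ge A^TW_i^k+\mu\gamma g_kf'(a_i^k),\qquad \|V^{k+1}\|^2\le\|V^k\|^2+2\eta(M+p)g_k.\tag{3}$$
In particular, (A2) gives
$$f'(C)S\le S_{i_0}\le 2C/(\mu\gamma).\tag{4}$$

**Lemma 1** *Assume (A2). Then $R=O(D+\sqrt{p\eta S})$ and $\eta S=O(\mu^{-1}Ce^{2\kappa C}+D+p)$.*

**Proof** The first bound follows from (3). Let $S'$ be the sum of $g_k$ over the steps $k<K$ with $|a_{i_0}^k|\le\kappa C$. By (4) and Property 1, $S'\le2Ce^{2\kappa C}/(\mu\gamma)$.

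The component of $U^k$ orthogonal to $A$ has norm at most $\kappa$. Hence
$$|a_{i_0}^k-(A^TU^k)(A^TW_{i_0}^k)|\le\kappa C.$$
At each remaining step, $a_{i_0}^k$ therefore has the sign of $A^TW_{i_0}^k$, which is nondecreasing in $k$. So $[0,K)$ splits into two intervals, on each of which the remaining steps move $v_{i_0}$ in one direction, each by at least $\eta f(\kappa)g_k$. It follows that
$$\eta f(\kappa)(S-S')\le4R+\eta S'.$$
Thus $\eta S=O(S'+D+\sqrt{p\eta S})$, which gives the second bound. □

**Lemma 2** *Assume (A2). Then $\mu S_i=O(C+D)$ for every $i$.*

**Proof** Expanding (2) and using Property 2, we get
$$\|W_i^{k+1}\|^2-\|W_i^k\|^2\le2\mu g_k\big((C+1)f'(a_i^k)+Cf'(C)\big).$$
Put $x=\mu S_i$. Summing and using (3) and (4) gives
$$\gamma x\le D+\|W_i^K\|\le D+\sqrt{D^2+4Cx+4C^2/\gamma}.$$
Hence $x=O(C+D)$. □

By Lemma 2, the output weights follow a perceptron rule whose inputs are nearly sign vectors. Perceptron iterates on a finite set are bounded [10], with bounds in terms of the data given in [11]. We need the following perturbed form, proved in the Appendix.

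**Lemma 3** *Let $V^{k+1}=V^k+c_kH^k$ for $k<K$, where $c_k\ge0$ and $H^k\in[-1,1]^p$. Suppose that $M'>0$ and that $(H^k)^TV^{k+1}\le M'$ whenever $c_k>0$. Put $\Gamma=(3\sqrt p)^p$. Then, for any $s^k\in\{\pm1\}^p$,*
$$\max_{k\le K}\|V^k\|\le2\|V^0\|+2\Gamma M'+4\Gamma\sqrt p\sum_{k<K}c_k\|H^k-s^k\|.$$

**Theorem 1** *Assume (A2). For every order of presentation, the algorithm (1), (2) satisfies*
$$N\le\eta^{-1}\exp\Big(O\big(p^2\mu^{-1}(C+D)\big)\min\{e^{\kappa C},(3\sqrt p)^p\}\Big).$$

**Proof** Let $s^k$ be a sign vector nearest to $H^k$. Property 1 and Lemma 2 give
$$\sum_{k<K}\eta g_k\|H^k-s^k\|\le\sum_iS_i=O(p\mu^{-1}(C+D)).$$
Lemma 3 applies with $M'=M+2p$. Together with Lemma 1, it yields
$$\sqrt p\,R=O\big(p^2\mu^{-1}(C+D)\big)\min\{e^{\kappa C},\Gamma\}.$$
Since $|a_0^k|\le\sqrt p\,R$, Property 3 shows that at most $\varepsilon^{-1}Se^{2\sqrt pR}$ of the first $K$ steps are updates. Bound $S$ by Lemma 1 and let $K\to\infty$. □

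## 4. Lower bounds for the on-line BP

We construct patterns whose hidden outputs force $V$ to become exponentially large. This drives the output neuron so far into saturation on one further pattern that the corrections for that pattern become doubly exponentially small. Throughout, $p$ is large and even.

**Definition 2** *Let $\Delta\ge1$. A set $\mathcal B\subset\{\pm1\}^{p-6}$ is a $\Delta$-system if:*

- *$|\mathcal B|\le p^2/4$, and $\mathbf1^Tb=0$ for all $b\in\mathcal B$;*
- *some $y^*$ with $\|y^*\|_\infty\le p\Delta$ satisfies $b^Ty^*=1$ for all $b\in\mathcal B$;*
- *every $y$ with $b^Ty\ge1$ for all $b\in\mathcal B$ has $\|y\|_1\ge\Delta$.*

We use the following theorem of Alon and Vu [8]: the largest modulus of an entry of $Z^{-1}$, over all invertible $0/1$ matrices $Z$ of order $n$, is $n^{(1/2+o(1))n}$.

**Lemma 4** *(a) If $n$ is large and $p\ge n+n^{2/3}+6$, there is a $\Delta$-system with $n^{(1/2-o(1))n}\le\Delta\le n^{n/2}$.*

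*(b) There is a $\Delta$-system with $2^{p/6-O(1)}\le\Delta\le2^p$ whose members, up to sign, differ from one fixed sign vector in at most six places.*

**Proof** Let $Z$ be an invertible $0/1$ matrix of order $n-1$, and let $\chi$ be the largest modulus of an entry of $Z^{-1}$. The sign matrix
$$B=\begin{pmatrix}1&\mathbf1^T\\ \mathbf1&\mathbf1\mathbf1^T-2Z\end{pmatrix}$$
has Schur complement $-2Z$. So the largest modulus $\Delta$ of an entry of $B^{-1}$ satisfies $\chi/2\le\Delta\le1+n^2\chi$. Cramer's rule and Hadamard's inequality also give $\Delta\le n^{n/2}$.

Suppose that this entry lies in row $j$. Change signs of rows of $B$ so that row $j$ of $B^{-1}$ has constant sign. Then
$$Bx\ge\mathbf1\ \Longrightarrow\ |x_j|\ge\Delta,\qquad\text{and}\qquad\|B^{-1}\mathbf1\|_\infty\le n\Delta.\tag{5}$$
Both statements survive sign changes of columns of $B$. Denote the rows of $B$ by $b_q$.

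(a) Take $Z$ from the theorem of Alon and Vu. By Hoeffding's inequality, random column signs give $|\mathbf1^Tb_q|\le n^{2/3}$ for all $q$ with positive probability. Fix such signs.

The number $r=p-6-n$ is at least $n^{2/3}$ and has the parity of $n$. So there are $z_q\in\{\pm1\}^r$ with $\mathbf1^Tz_q=-\mathbf1^Tb_q$. Let $\mathcal B$ consist of all $(b_q,z)$ with $z$ a cyclic shift of $z_q$, and let $y^*=(B^{-1}\mathbf1,0)$. The first two conditions of Definition 2 hold.

Suppose that $y=(x,x')$ satisfies $b^Ty\ge1$ on $\mathcal B$, and let $\bar x$ be the mean entry of $x'$. Averaging over the shifts gives $B(x-\bar x\mathbf1)\ge\mathbf1$. By (5), $\|y\|_1\ge|x_j-\bar x|\ge\Delta$.

(b) Let $n=(p-6)/2$ and $Z=I+J+J^3$, where $J$ is the nilpotent shift matrix (for examples of this kind, cf. [12]). Then $Z^{-1}=\sum_l(-1)^l\phi_lJ^l$, where $\phi_0=\phi_1=\phi_2=1$ and $\phi_l=\phi_{l-1}+\phi_{l-3}$. Since $2^{\lfloor l/3\rfloor}\le\phi_l\le2^l$, the bounds on $\Delta$ follow.

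By (5), the vectors $(b_q,-b_q)$ form a $\Delta$-system with $y^*=(B^{-1}\mathbf1,0)$. Up to sign, each differs from $(\mathbf1,-\mathbf1)$ in at most six places. □

The next lemma arranges that all the inequalities but one are easy to satisfy, and that the easy ones enforce (A1).

**Lemma 5** *Given a $\Delta$-system, there are $d\in\{\pm1\}^p$ and $\mathcal H\subset\{\pm1\}^p$ with $|\mathcal H|<p^2$ such that:*

*(a) $\mathbf1^Ts\ge0$ for all $s\in\mathcal H\cup\{d\}$.*

*(b) The vector $w=(3,3,3,2,\dots,2)^T$ has $s^Tw\ge1$ for all $s\in\mathcal H$.*

*(c) Some $Y$ with $\|Y\|\le5p^{3/2}\Delta$ has $s^TY\ge1$ for all $s\in\mathcal H\cup\{d\}$.*

*(d) If $s^TV\ge M/2$ for all $s\in\mathcal H$, then all $v_i\ge M/2$ and $d^TV\ge-4\|V\|_1/p$. If also $d^TV\ge M/2$, then $\|V\|_1\ge M\Delta$.*

**Proof** The vectors
$$t_0=(-1,-1,-1),\quad t_1=(-1,1,1),\quad t_2=(1,-1,1),\quad t_3=(1,1,-1)$$
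have sum zero and pairwise inner products $-1$. Fix $b_*\in\mathcal B$ and put
$$d=(t_0,-t_0,b_*),\qquad \mathcal H_0=\{(t_1,-t_1,-b_*)\}\cup\{(t_l,-t_l,b):l\in\{2,3\},\ b\in\mathcal B\}.$$
These vectors are orthogonal to $\mathbf1$. For each $i$, some $s^{(i)}\in\mathcal H_0$ has $i$th entry $1$. Let
$$\mathcal H=\mathcal H_0\cup\{2e_i-s^{(i)}:1\le i\le p\}\cup\{d+2e_i:d_i=-1\}.$$
The size bound and (a) are clear. Since $s^Tw=1$ on $\mathcal H_0$ and $d^Tw=-3$, (b) follows.

For (c), take $Y=(t_1,0,2y^*)+3p\Delta\mathbf1$. Its entries lie in $[1,5p\Delta]$, and $s^TY=1$ on $\mathcal H_0\cup\{d\}$. Hence $s^TY\ge1$ on $\mathcal H$.

For (d), adding the inequalities for $s^{(i)}$ and $2e_i-s^{(i)}$ gives $v_i\ge M/2$. Averaging $d^TV\ge-2v_i$ over the $p/2$ indices with $d_i=-1$ gives the second claim. Finally,
$$d+(t_1,-t_1,-b_*)+(t_2,-t_2,b)+(t_3,-t_3,b)=(0,0,2b).$$
So if $d^TV\ge M/2$, the last block $y$ of $V$ has $b^Ty\ge M$ on $\mathcal B$. Thus $\|y\|_1\ge M\Delta$. □

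We now specify the runs. Assume
$$\eta\le\min\{\mu,p^{-4}\}.$$
Let $\nu=1$ for rule (2), and $\nu=p^2\Delta$ for rule (2'). Put
$$C_1=2+\frac4{\gamma^2f'(3)},\qquad\theta=\frac{\eta^4}{\nu\Delta^2},\qquad L=\frac12\ln\frac1\theta+C_1+2.$$
We suppose that $L\le p^2$, as will be the case in both applications.

The training set consists of $p^2$ *fence patterns* of type $s$ for each $s\in\mathcal H$, one *driving pattern* of type $d$, and one *slow pattern* $U_*$. There are at most $p^4$ patterns in all. We require reference weights $\bar W_i$ such that
$$\bar W_i^TU=Ls_i\quad\text{if $U$ has type $s$},\qquad\bar W_i^TU_*=-2.\tag{6}$$
The proofs of Theorems 2 and 3 supply such patterns and weights. The order is any epochwise order. The initial weights are arbitrary in the open set
$$\|W_i^0-\bar W_i\|<\tfrac14,\qquad\|V^0-(M+2+L/p)w\|_1<1.\tag{7}$$
Thus $\|V^0\|=O(p^{3/2})$, $\mathbf1^TV^0\ge2L$, and $s^TV^0\ge M+1$ on $\mathcal H$.

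Call the fence and driving steps *regular*. Let $G(K)$ and $T(K)$ be the sums of $g_k$ over the regular and the slow steps $k<K$, respectively.

**Lemma 6** *Under either rule, suppose that $\mu\nu T(K)\le C_1$. Then, for all $k\le K$:*

*(a) $\|V^k\|\le p^2\Delta$ and $\nu\theta G(k)\le\eta^2$.*

*(b) The regular steps before $k$ move each $W_i$ by a total length of at most $\eta^2$, and $\|W_i^k-\bar W_i\|\le C_1+1$.*

*(c) $s^TV^k\ge M/2$ for all $s\in\mathcal H$, and hence all $v_i^k\ge M/2$.*

**Proof** Put $\zeta=M/(36p)$ and $\rho=9\sqrt p\,\zeta$. Let $\delta_k$ be the distance from $V^k$ to
$$\mathcal P=\{X:s^TX\ge M+\zeta\text{ for all }s\in\mathcal H\}.$$
Since $2\rho\sqrt p=M/2$, statement (c) follows from

(c') $\delta_k\le2\rho$, and $\delta_k\le3\rho/2$ if an epoch starts at $k$.

We prove (a), (b) and (c') by induction on $K$. They hold at time $0$. Assume them at all times before $K$.

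At a regular step $k<K$ of type $s$, (6) and (b) give $s_ia_i^k\ge L-C_1-1$. By Property 1,
$$|f(a_i^k)-s_i|\le f'(a_i^k)\le\theta,\qquad|(H^k-s)^TX|\le\eta\quad\text{whenever }\|X\|\le p^2\Delta.\tag{8}$$

*Proof of (a).* Let $Y'=(M+3)Y$. By (8) and Lemma 5(c), a regular update changes $\|V-Y'\|^2$ by at most
$$2\eta g_k\big(M-(M+3)+\eta+\eta p\big)\le-3\eta g_k.$$
The slow steps move $V$ by a total length of at most $\eta\sqrt p\,T(K)\le C_1\sqrt p$. Hence, for $k\le K$,
$$\|V^k-Y'\|\le R_1:=\|V^0-Y'\|+C_1\sqrt p=O(p^{3/2}\Delta).$$
In particular $\|V^K\|\le p^2\Delta$. The slow steps add at most $2R_1C_1\sqrt p\le2R_1^2$ to $\|V-Y'\|^2$. Therefore $\eta G(K)\le R_1^2\le p^4\Delta^2$, which gives $\nu\theta G(K)\le\eta^2$.

*Proof of (b).* By (a), under either rule step $k$ moves $W_i$ by at most $\mu\nu g_kf'(a_i^k)$. By (8), the regular steps contribute at most $\nu\theta G(K)\le\eta^2$. The slow steps contribute at most $C_1$.

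*Proof of (c').* Consider a fence update $k<K$ of type $s$, and let $X$ be the point of $\mathcal P$ nearest to $V^k$. By (8), $s^TV^k\le M+\eta$, and so $(H^k)^T(V^k-X)\le2\eta-\zeta$. Thus
$$\delta_{k+1}^2\le\delta_k^2+2\eta g_k(2\eta-\zeta+\eta p)\le\delta_k^2-\eta\zeta g_k.$$
Since $\delta_k\le2\rho$, this implies
$$\delta_{k+1}\le\delta_k-\eta g_k/(36\sqrt p).\tag{9}$$
The two non-fence steps of an epoch together raise the distance by at most $4\eta\sqrt p\le\rho/2$. So $\delta_K\le2\rho$.

Suppose now that $[j,K)$ is a complete epoch. If $\delta_j\le\rho$, then $\delta_K\le3\rho/2$. Otherwise $V^j+3\zeta w\notin\mathcal P$, because $\|3\zeta w\|\le\rho$. By Lemma 5(b), some $s\in\mathcal H$ then has $s^TV^j<M-2\zeta$.

Let $\alpha$ be the sum of $g_k$ over the fence steps of this epoch. If $\alpha<144p$, then $s^TV$ varies during the epoch by at most $\eta p(144p+4)\le\zeta$. By (8) and (c), all $p^2$ fence patterns of type $s$ are then presented with $0\le a_0^k\le M$. This gives $\alpha\ge p^2\varepsilon e^{-2M}$, a contradiction for large $p$.

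Hence $\alpha\ge144p$. By (9), the fence steps lower the distance by at least $4\eta\sqrt p$. So $\delta_K\le\delta_j\le3\rho/2$. □

**Lemma 7** *Under rule (2), $\mu T(K)\le C_1$ for all $K$. The conclusions of Lemma 6 therefore hold at all times.*

**Proof** We use induction. Suppose that $\mu T(K)\le C_1$ and that step $K$ is a slow update. Write $u_i^k=(W_i^k)^TU_*$. Since all $v_i^K\ge M/2$ and $a_0^K\le M$, some $i$ has $u_i^K<1$.

For this $i$ we have $|u_i^0+2|<1/4$. The regular steps change $u_i$ by at most $\eta^2$ in total, and each slow step raises it by at least $\mu\gamma^2g_kf'(u_i^k)$. Hence $|u_i^k|\le3$ for $k\le K$, and $\mu\gamma^2f'(3)T(K)\le4$. As $g_K\le2$, we obtain $\mu T(K+1)\le C_1$. □

**Lemma 8** *Under either rule, throughout the first $E=\lfloor e^{M\Delta}/(8\nu)\rfloor$ epochs, we have $\nu T\le1/4$ and the network output on $U_*$ is negative. In particular, $N\ge E$.*

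**Proof** Let $K$ be a step in these epochs with $\nu T(K)\le1/4$. We show that $\nu T(K+1)\le1/4$.

Lemma 6 applies. For $k\le K$ it gives
$$(W_i^k)^TU_*\le-2+\tfrac14+\tfrac14+\eta^2\le-1,\qquad \sigma_k:=\mathbf1^TV^k=\|V^k\|_1\ge pM/2.$$
Since $f(1)>3/4$, the input of the output neuron on $U_*$ is at most $-3\sigma_k/4<0$.

By Lemma 5(a) and (8), the total decrease of $\sigma$ up to time $K$ is at most $\eta p(\theta G(K)+T(K))\le1$. So $\sigma_k\ge\sigma_j-1$ for $j\le k\le K$. In particular, $e^{-1-\sigma_j}\le e^{-2L}\le\theta$. For a slow step $k\le K$ and any $j\le k$, Property 3 now gives
$$g_k\le8e^{-3(\sigma_j-1)/2}\le e^{-1-5\sigma_j/4}\le\min\{\theta e^{-\sigma_j/4},\,e^{-\sigma_j}\}.\tag{10}$$
In the first epoch we use only $g_k\le\theta$. In a later epoch, let $j$ be the driving step of the preceding epoch. There are two cases.

*Case I: $j$ is an update.* Lemma 5(d) and (8) give $-4\sigma_j/p-\eta\le a_0^j\le M$. Hence
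$$g_j\ge\varepsilon e^{-2M-2-8\sigma_j/p}\ge e^{-\sigma_j/4}.$$
By (10), $g_k\le\theta g_j$.

*Case II: $j$ is not an update.* Then $d^TV^j\ge M-\eta\ge M/2$, so $\sigma_j\ge M\Delta$ by Lemma 5(d). By (10), $g_k\le e^{-M\Delta}$.

Different slow steps use different $j$. Summing, we obtain
$$\nu T(K+1)\le\nu\theta+\nu\theta G(K)+\nu Ee^{-M\Delta}\le\eta^4+\eta^2+\tfrac18\le\tfrac14.\qquad\square$$

We can now determine the worst case. For given $C,p,\mu,\eta$, let $N^*$ be the largest $N$ among runs of (1), (2) that satisfy (A1) and (A2). The maximum is over all training sets of margin $\gamma$ in any dimension, all orders, and all initial weights with $D\le p^3$. Put
$$\Lambda=\min\Big\{C\sqrt{1-\gamma^2},\ \tfrac12p\ln p\Big\}.$$

**Theorem 2** *Let $C,p\to\infty$ with $p$ even, $\eta\le\min\{\mu,p^{-4}\}$ and $\ln(C/\eta)=o(\Lambda)$. Then*
$$\ln\ln N^*=(1+o(1))\Lambda.$$
*The lower bound holds for one set of at most $p^4$ patterns in $R^{p+1}$, on an open set of initial weights with $v_i^0=O(\ln p)$, and for every epochwise order. In these runs, all hidden weight vectors have norm at most $p^3$ at all times.*

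**Proof** The quantities $\ln p$, $\ln C$, $\ln(1/\mu)$ and $\ln(1/\eta)$ are all $o(\Lambda)$. So Theorem 1 gives the upper bound.

For the lower bound, let $n$ be the largest integer such that
$$n+n^{2/3}+6\le p,\qquad\tfrac12n\ln n+2\ln(1/\eta)+2C_1+4\le\Lambda.$$
Since $n+1$ violates one of these conditions, $\frac12n\ln n=(1-o(1))\Lambda$. The system of Lemma 4(a) then has
$$\ln\Delta=(1-o(1))\Lambda,\qquad L\le\Lambda-C_1-2\le p^2.$$

Put $\beta_1=\kappa\sqrt{1-1/L}$ and $\beta_i=\kappa/\sqrt{Lp}$ for $i\ge2$. Define
$$U(s)=(\gamma,\beta_1s_1,\dots,\beta_ps_p),\qquad U_*=U(-2\mathbf1/L),\qquad\bar W_i=(0,Le_i/\beta_i).$$
These patterns have norm less than $1$ and satisfy (6). We obtain $p^2$ distinct patterns of type $s$ by slightly increasing the first coordinate of $U(s)$. That coordinate provides the margin $\gamma$.

By Lemmas 6 and 7, (A1) holds, and for all $k$,
$$\|W_1^k\|\le L/\beta_1+C_1+1\le(L+1)/\kappa+C_1+1\le C.$$
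This is (A2). The other hidden weight vectors have norm at most $L^{3/2}\sqrt p/\kappa+C_1+1\le p^3$, and so does $W_1^k$. By (7), $v_i^0=O(\ln p)$. Finally, Lemma 8 gives $N\ge\lfloor e^{M\Delta}/8\rfloor$. □

The last result shows that bounding every hidden neuron does not remove the second exponential.

**Theorem 3** *There is a constant $C_2=C_2(\varepsilon,\gamma)$ with the following property. Let $p$ be large and even, let $e^{-p}\le\eta\le\min\{\mu,p^{-4}\}$, and put $C=C_2p$. For each of the rules (2) and (2'), there are at most $p^4$ patterns of margin $\gamma$ in $R^{p+3}$ and an open set of initial weights with $0<v_i^0\le C_2$ such that, for every epochwise order:*

*(a) one pattern is misclassified throughout the first $\lceil\exp(2^{p/7})\rceil$ epochs;*

*(b) $v_i^k>0$ and $\|W_i^k\|\le C$ for every $i$ throughout these epochs.*

*Under rule (2), statement (b) holds at all times, and the algorithm stops after finitely many updates.*

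**Proof** Use the system of Lemma 4(b). Then $L=O(p)$ under either rule, so $v_i^0=O(1)$.

By the construction in Lemma 5, there is a sign vector $h$ from which each $s\in\mathcal H\cup\{d\}$ differs, up to sign, in at most $13$ places. Write $s=\tau h+2z$, where $\tau=\pm1$ and $\|z\|^2\le13$. With $\beta=\kappa/4$, define
$$U(s)=(\gamma,\beta\tau,\beta z,0),\qquad U_*=(\gamma,0,0,\kappa),\qquad\bar W_i=\Big(0,\frac{Lh_i}\beta,\frac{2Le_i}\beta,-\frac2\kappa\Big).$$
Then (6) holds, $\|U(s)\|<1=\|U_*\|$, and $\|\bar W_i\|=O(p)$. Distinct patterns of each type are obtained as before.

Since $\Delta\ge2^{p/6-O(1)}$ and $\nu\le p^2\Delta$, we have $E\ge\exp(2^{p/7})$. Lemmas 8 and 6 give (a) and (b). The last assertion follows from Lemma 7 and Theorem 1. □

**Remark 1** The source of the second exponential: For fixed $p$, the bound of Theorem 1 is singly exponential in $C+D$, so the width has to grow. The factor $f'(a_0^k)$ is needed as well. If it is omitted from $g_k$, as for the cross-entropy error, the proof of Lemma 1 is unchanged. The resulting bound $N\le S/\varepsilon$ is singly exponential in $C$.

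**Remark 2** Random initial weights: In Theorem 3, the set (7) lies in dimension $O(p^2)$ and contains a cube of side $1/(4p)$ at distance $O(p^{3/2})$ from the origin. Independent standard normal weights fall in it with probability at least $e^{-O(p^3)}$. The expected number of updates from such weights is therefore at least doubly exponential in $p$. We make no such claim about a typical run.

## Appendix: Proof of Lemma 3

We use a Lyapunov function defined as a maximum over subspaces. Its form is borrowed from the convex function associated with Graf's construction in $N$-body scattering theory [13].

Let $R=\max_{k\le K}\|V^k\|$ and $M''=M'+R/(2\Gamma)$. Let $F$ range over the subspaces spanned by sign vectors, including $\{0\}$. Let $\operatorname{vol}F$ be the least volume of a parallelotope formed by a basis of $F$ consisting of sign vectors, with $\operatorname{vol}\{0\}=1$.

The Gram determinant of such a basis is a positive integer, so $1\le\operatorname{vol}F\le p^{(\dim F)/2}$. Put
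$$r_F=\frac{M''(3\sqrt p)^{\dim F}}{\operatorname{vol}F},\qquad\Phi(V)=\max_F\sqrt{\operatorname{dist}(V,F)^2+r_F^2}.$$
Then $M''\le r_F\le\Gamma M''$. The function $\Phi$ is 1-Lipschitz, and $\|V\|\le\Phi(V)\le\|V\|+\Gamma M''$.

We claim that, for a sign vector $s$ and $c\ge0$,
$$s^TV\le M''\quad\Longrightarrow\quad\Phi(V)\le\Phi(V-cs).\tag{11}$$
Let $F$ attain the maximum at $V$. If $s\in F$, the claim is immediate. Otherwise write $s=s_F+tu$, where $s_F\in F$, $u\perp F$ is a unit vector, and $0<t\le\sqrt p$. The subspace $F'$ spanned by $F$ and $s$ has $\operatorname{vol}F'\le t\operatorname{vol}F$. Hence $r_{F'}\ge3\sqrt p\,r_F/t$.

Comparing $F$ with $F'$ in the maximum gives
$$(u^TV)^2\ge r_{F'}^2-r_F^2\ge8p\,r_F^2/t^2.$$
Comparing $F$ with $\{0\}$ shows that the projection of $V$ onto $F$ has norm at most $r_F$. Therefore
$$t\,u^TV=s^TV-s_F^TV\le M''+\sqrt p\,r_F\le2\sqrt p\,r_F.$$
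The last two displays force $u^TV<0$. So $\operatorname{dist}(V-cs,F)\ge\operatorname{dist}(V,F)$, which proves (11).

Now consider a step with $c_k>0$. If $\|H^k-s^k\|\le1/(2\Gamma)$, then $(s^k)^TV^{k+1}\le M''$, and (11) gives
$$\Phi(V^{k+1})\le\Phi(V^{k+1}-c_ks^k)\le\Phi(V^k)+c_k\|H^k-s^k\|.$$
Otherwise, $\Phi(V^{k+1})-\Phi(V^k)\le c_k\sqrt p\le2\Gamma\sqrt p\,c_k\|H^k-s^k\|$. Summing over the steps yields
$$R\le\|V^0\|+\Gamma M'+\frac R2+2\Gamma\sqrt p\sum_{k<K}c_k\|H^k-s^k\|,$$
and the lemma follows. □
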